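# Limiting Error of Some Fisher-Inconsistent Multi-Category Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weston–Watkins, Crammer–Singer and one-versus-all support vector machines use losses that are not Fisher consistent: the population minimizer can tie the best class with a worse one. We determine how the kernel estimator resolves such ties. For the Laplace kernel on $R^d$ and any polynomial regularization schedule in the usual range, the limiting excess classification error has worst-case order exactly $d^{-1/2}$, provided the conditional probabilities stay away from an exceptional null set. This follows from a second-order expansion that applies to every convex piecewise linear loss and to Matérn kernels. After rescaling, the deviation of the estimator from the population minimizer is centered at the minimizer of a Moreau envelope. Its fluctuation becomes Gaussian as $d$ grows, with an explicit covariance of order $1/d$.

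## 1. Motivation

Given samples $(X_1,Y_1),\dots,(X_n,Y_n)$ with labels in $\{1,\dots,K\}$, a multi-category support vector machine (SVM) computes a vector of scores

$$f_n=\arg\min_f\ \frac1n\sum_{i=1}^n\Psi_{Y_i}(f(X_i))+\frac{\lambda_n}{2}\|f\|_{\mathcal H}^2 \tag{1}$$

in a reproducing kernel Hilbert space $\mathcal H$. It then predicts the class with the largest score.

Such methods are usually judged by the minimizer $f^*$ of the population loss. Lee et al. (2004), Zhang (2004), Tewari and Bartlett (2007) and Liu (2007) showed that three classical machines fail this test: those of Weston and Watkins (1998) and Crammer and Singer (2001), and the one-versus-all SVM. For example, the Crammer–Singer minimizer gives every class the same score wherever no class has a majority. The machines nevertheless perform well (Rifkin and Klautau, 2004). Zhang suggested that practical problems often have a dominant class. His analysis leaves open what error the machines make when there is none.

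The population minimizer cannot answer this question, because at a tie the prediction is decided by the vanishing difference $f_n-f^*$. Glasmachers (2010) claimed universal consistency for the Crammer–Singer machine and later withdrew the claim. The closest positive result is due to Doğan et al. (2016), who showed that the other two machines are consistent in a particular hyperparameter regime, where they act as kernel density rules. Our concern is the ordinary regime of a fixed kernel and $\lambda_n\to0$, in which $f_n$ does converge to the tie.

We show that the cost of inconsistency is governed by the dimension of the input. With the Laplace kernel on $R^d$, each machine has limiting excess error $O(d^{-1/2})$, and this order is attained. The ties are resolved much as by a vote among order $d$ nearest neighbors. In this sense our result is a counterpart for SVMs of the limiting error analysis of nearest neighbor rules (Cover and Hart, 1967).

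Two ideas from other areas are used. First, the rough part of a kernel acts as a ridge term (Bartlett et al., 2020; Haas et al., 2023). In least squares interpolation, Rakhlin and Zhai (2019) proved that the Laplace kernel is inconsistent, and Mallinar et al. (2022) predicted an excess risk of order $1/d$ under a Gaussian design approximation. Second, such a ridge term replaces a loss by its Moreau envelope, as is known for high-dimensional linear models (El Karoui et al., 2013; Shamir, 2022; Zhou et al., 2022). Here we need this effect for an actual kernel design, with constants independent of $d$, and at a scale that can be far below the approximation error of (1).

Our statements are asymptotic. We let $n\to\infty$ with $d$ fixed, and do not estimate how large $n$ must be. We also assume that $X$ has a density. Some such assumption is necessary, since ties can be exact when $X$ is discrete.

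Section 2 describes the setting, and Section 3 states the expansion. Section 4 applies it to the three machines. Section 5 proves the expansion, using lemmas established in the appendices. Section 6 concludes.

## 2. Kernel Multi-Category Classification

Scores take values in a linear subspace $V\subseteq R^K$ with Euclidean norm $|\cdot|$. Each $\Psi_y:V\to[0,\infty)$ is a maximum of finitely many affine functions, and $L\ge1$ is a common Lipschitz constant. The main examples are

$$\begin{aligned}
\text{(WW)}\quad&\Psi_y(f)=\textstyle\sum_{k\ne y}(1-f_y+f_k)_+,\\
\text{(CS)}\quad&\Psi_y(f)=(1-f_y+\textstyle\max_{k\ne y}f_k)_+,\\
\text{(OVA)}\quad&\Psi_y(f)=(1-f_y)_++\textstyle\sum_{k\ne y}(1+f_k)_+.
\end{aligned}$$

For OVA we take $V=R^K$. For WW and CS the solution of (1) automatically has coordinates summing to zero, and $V$ is that subspace.

We use a Matérn kernel on $R^d$, with spectral density and norm

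$$S(\xi)=s_0(1+|\xi|^2/\xi_0^2)^{-d(1+\alpha)/2},\qquad \|f\|_{\mathcal H}^2=\int\frac{|\hat f(\xi)|^2}{S(\xi)}\,d\xi .$$

Here $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$ and $s_0,\xi_0,\alpha>0$. The index $\alpha$ is twice the usual smoothness parameter divided by $d$. **The Laplace kernel has $\alpha=1/d$, whatever its bandwidth.** Let $\mathrm{vol}(\xi)$ be the volume of a ball of radius $|\xi|$, and define $A>0$ by

$$S(\xi)\sim\alpha A\,\mathrm{vol}(\xi)^{-1-\alpha}\qquad(|\xi|\to\infty). \tag{2}$$

Write $q(x)=[P(Y=y\mid X=x)]_y$. The following assumption is in force throughout.

**Assumption 1** *The input $X$ has a density $p$. Almost every $x$, under the law of $X$, is a good point: $p(x)>0$, and $p$ and $q$ are continuous at $x$. Moreover $n^{1+\alpha}\lambda_n\to\infty$, and $\lambda_n=O(n^{-\theta})$ for some $\theta>0$.*

This includes $\lambda_n\asymp n^{-\theta}$ for every $0<\theta\le1$. Let $k_n(x)$ be any class maximizing $f_n(x)$. For an independent test point $X$, the expected excess error is

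$$\mathcal E_n=\mathbf E\big[\max_yq_y(X)-q_{k_n(X)}(X)\big].$$

## 3. Second-Order Expansion

For a probability vector $q$, let $W(q,f)=\sum_yq_y\Psi_y(f)$. We call $q$ *nondegenerate* if $W(q,\cdot)$ has a unique minimizer $f^*$. In that case, let

$$h_y(u)=\max_{s\in\partial\Psi_y(f^*)}s\cdot u$$

be the directional derivative of $\Psi_y$ at $f^*$. Piecewise linearity implies that

$$c(q)=\min\Big\{\tfrac12,\ \min_{|u|=1}\sum_yq_yh_y(u)\Big\}$$

is positive. Hence the nondegenerate vectors form an open set, on which $f^*$ is locally constant and $c$ is continuous. We set $c(q)=0$ elsewhere.

The Moreau envelope of $h_y$ is

$$M_y(g)=\min_z\big[h_y(g+z)+\tfrac12|z|^2\big]=\max_{s\in\partial\Psi_y(f^*)}\big[s\cdot g-\tfrac12|s|^2\big]. \tag{3}$$

Its gradient is the projection of $g$ onto $\partial\Psi_y(f^*)$, so it is 1-Lipschitz and bounded by $L$. The two optimizers in (3) are $s=-z=\nabla M_y(g)$. We write $M=\sum_yq_yM_y$.

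**Definition 2** *A nondegenerate $q$ is regular if $M$ has a minimizer $g^*$ near which every $\nabla M_y$ is affine, and $H=\nabla^2M(g^*)$ is positive definite. We then put*

$$\Sigma=\sum_yq_y\nabla M_y(g^*)\nabla M_y(g^*)^\top,\qquad \Xi=\int_0^\infty(H+t)^{-1}\Sigma\,(H+t)^{-1}dt .$$

The regular vectors form an open set, on which $g^*$, $H$ and $\Xi$ are smooth functions of $q$.

Fix a good point $x$, and take all these quantities at $q=q(x)$. Define

$$\delta_n=\frac{A}{n\lambda_n}\Big(\frac{\alpha^4}{np(x)}\Big)^{\alpha}\to0,\qquad g_n=\frac{f_n(X)-f^*}{\delta_n}.$$

For random variables $\zeta_n$, write

$$\overline{\mathbf E}_x\zeta_n=\limsup_{B\downarrow x}\ \limsup_{n\to\infty}\ \mathbf E[\zeta_n\mid X\in B],$$

where $B$ ranges over cubes centered at $x$.

**Theorem 3** *There are $\alpha_0>0$ and $C$, depending only on $\Psi$, with the following property. Let $\alpha\le\alpha_0$ and let $q=q(x)$ be nondegenerate. Then for every sufficiently small $B$, $f_n(X)\to f^*$ in probability given $X\in B$. Moreover,*

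$$\overline{\mathbf E}_x|\nabla M(g_n)|^2\le C\alpha\ln\frac1{\alpha c(q)} .$$

**Theorem 4** *Let $Q$ be a compact set of regular vectors. There are $\alpha_0>0$, $C$, and a function $\eta(\alpha)$ tending to zero with $\alpha$, all depending only on $\Psi$ and $Q$, with the following property. If $\alpha\le\alpha_0$ and $q(x)\in Q$, then*

$$\overline{\mathbf E}_x\min(1,|g_n-g^*|)\le C\sqrt\alpha .$$

*Moreover, for $Z\sim N(0,\Xi)$ and every 1-Lipschitz $\Phi:V\to[-1,1]$,*

$$\overline{\mathbf E}_x\,\Phi\Big(\frac{g_n-g^*}{\sqrt\alpha}\Big)\le\mathbf E\Phi(Z)+\eta(\alpha).$$

**Remark 5** *Applying the last bound to $\pm\Phi$ gives, in distribution,*

$$f_n(X)\approx f^*+\delta_n\big(g^*+\sqrt\alpha\,Z\big).$$

*Fisher consistency concerns only the first term. The regularization, the bandwidth and the density enter only through the positive factor $\delta_n$, which does not affect how ties are broken.*

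## 4. Three Multi-Category Formulations

In this section $K\ge3$ and $\Psi$ is WW, CS or OVA.

### 4.1 Order Preservation

The envelope recovers the ordering of the classes that $f^*$ loses.

**Lemma 6** *Let $q$ be nondegenerate and $q_b\ge q_k$, with $b\ne k$. Then $f_b^*\ge f_k^*$. If $f_b^*=f_k^*$ and $g_k\ge g_b$, then $q_b-q_k\le\sqrt2\,|\nabla M(g)|$.*

**Proof** Each loss is symmetric under permutations of the classes, and $f_k\ge f_b$ implies $\Psi_k(f)\le\Psi_b(f)$. If $f_k^*>f_b^*$, exchanging these coordinates would change $W$ by $(q_b-q_k)(\Psi_k(f^*)-\Psi_b(f^*))\le0$. This contradicts uniqueness.

Now let $f_b^*=f_k^*$. The three formulas for $\Psi$ show that

$$s_k-s_b\ge1\quad\text{for every }s\in\partial\Psi_b(f^*). \tag{4}$$

Let $D$ denote the derivative at $g$ along $e_k-e_b$. The convex functions $M_k+M_b$ and $M_y$, for $y\ne k,b$, are invariant under the exchange of coordinates $k$ and $b$. Since $g_k\ge g_b$, their derivatives $D$ are nonnegative. Therefore $DM\ge(q_b-q_k)DM_b\ge q_b-q_k$. ■

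The following result is proved in Appendix C.

**Proposition 7** *Lebesgue-almost every probability vector is regular. So is $q^\circ=(a,a,b,\dots,b)$, whenever $a>1/K$ is sufficiently close to $1/K$.*

### 4.2 Limiting Classification Error

**Theorem 8** *The following bounds hold for all sufficiently small $\alpha$. The constants and the threshold for $\alpha$ depend only on $K$, and in (ii) also on $Q$.*

*(i) For every distribution satisfying Assumption 1,*

$$\limsup_n\mathcal E_n\le\mathbf E\min\Big\{1,\ C\sqrt{\alpha\ln\frac1{\alpha c(q(X))}}\Big\}.$$

*(ii) If $q(X)$ lies almost surely in a compact set $Q$ of regular vectors, then $\limsup_n\mathcal E_n\le C\sqrt\alpha$.*

*(iii) Fix $q^\circ$ as in Proposition 7. If $X$ is uniform on a cube and $q(X)\equiv q^\circ+\sqrt\alpha(e_1-e_2)$, then $\liminf_n\mathcal E_n\ge\sqrt\alpha/C$.*

*In particular, if $Q$ contains a neighborhood of $q^\circ$, the worst limiting excess error in (ii) for the Laplace kernel is $\Theta(d^{-1/2})$.*

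**Proof** Take a good point $x$ with nondegenerate $q(x)$, and a small cube around it. By Theorem 3, with probability tending to one the predicted class maximizes $f^*$. By Lemma 6 a Bayes class for $q(x)$ also maximizes $f^*$, and the regret under $q(x)$ is at most $\sqrt2|\nabla M(g_n)|$. Also $|\nabla M(g_n)|\le\min(L,|g_n-g^*|)$. Theorems 3 and 4 thus give the local versions of (i) and (ii).

Both $q$ and the bound in (i) are continuous at $x$. The local bounds therefore hold for the averages over every sufficiently small cube, up to an arbitrarily small error. By Vitali's covering theorem, countably many disjoint such cubes cover almost all the points considered. Summing over them proves (i) and (ii).

For (iii), symmetry at $q^\circ$ and smoothness give $f_1^*=f_2^*$ and $|g_1^*-g_2^*|\le C\sqrt\alpha$. At $q^\circ$, the vector $e=e_1-e_2$ is an eigenvector of $H$ by symmetry, and $e^\top\Sigma e>0$ by (4). So the variance of $Z_2-Z_1$ is bounded away from zero.

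Apply Theorem 4 with $\Phi(z)=-\min(1,(z_2-z_1-C)_+/2)$, and use the same covering. With limiting probability bounded away from zero, class 2 has a larger score than class 1. On this event the regret is at least $\sqrt\alpha$. ■

### 4.3 Probability Models

For OVA with $0<q_k<1/2$, Appendix C gives $f_k^*=-1$, $g_k^*=q_k/(1-q_k)$ and $H_{kk}=1-q_k$. Hence $\Xi_{kk}=q_k/(1-q_k)^2$. Each coordinate is an ordinary binary SVM, whose limit reveals only whether $q_k>1/2$ (Lin, 2002). Its rescaled distance from that limit, however, estimates the odds to within order $\sqrt\alpha$.

For CS at the uniform vector, $H=\frac{K-2}{K-1}I$ and $\Sigma=\frac K{(K-1)^2}I$ on $V$. If $q=\mathbf 1/K+\sqrt\alpha\,t$, the scores are therefore approximately a positive multiple of

$$t+N\Big(0,\frac{K-2}{K(K-1)}I\Big).$$

This is also the normal approximation for the centered counts of $\frac{K-1}{(K-2)\alpha}$ independent labels. Near the uniform vector, the three-class Laplace machine thus acts like a vote among $2d$ neighbors.

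## 5. Analysis of the Kernel Estimator

We first compare (1), inside a small cube, with a periodic problem. We then eliminate the high frequencies, which produces the envelope (3), and finally linearize. Assume $\alpha\le1/8$. Unless stated otherwise, $C$ depends only on $\Psi$. All bounds are for sufficiently large $n$, with a threshold that may depend on $d$ and the other fixed quantities.

### 5.1 A Periodic Model

Identify opposite faces of a cube $B$. Consider $n$ independent samples, each *active* with probability $m|B|/n$, where $m/n>0$ is fixed. An active sample has $X_i$ uniform on $B$ and an independent label with law $q$. Put $N=m|B|$. Sums over $i$ run over active samples, integrals are over $B$, and $v_i=v(X_i)$.

Let $t_1$ be a fixed multiple of $m$ with $m\le\alpha^4t_1\le2m$. For a Fourier series $v=\sum_\xi\hat v_\xi e^{2\pi i\xi\cdot x}$ on $B$, define

$$\nu=\frac1{|B|}\sum_{\mathrm{vol}(\xi)>t_1}S(\xi)\sim At_1^{-\alpha},\qquad\|v\|^2=\nu|B|\sum_\xi\frac{|\hat v_\xi|^2}{S(\xi)} .$$

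The resulting space $\mathcal H_B$ is the orthogonal sum of a low-frequency part $\mathcal L$, where $\mathrm{vol}(\xi)\le t_1$, and a high-frequency part $\mathcal Z$. The reproducing kernel $\kappa$ of $\mathcal Z$ has $\kappa(0)=1$. By (2),

$$m\int|z|^2\le\alpha^4\|z\|^2\qquad(z\in\mathcal Z). \tag{5}$$

The next four lemmas are proved in Appendix A. The first says that $\kappa$ acts on the sample almost as an identity matrix.

**Lemma 9** *Let $\Theta=\sup_{|b_i|,|b_j'|\le1}\sum_{i\ne j}b_ib_j'\kappa(X_i-X_j)$. Then $\mathbf E\Theta\le C\alpha^2N$.*

For vectors $|a_i|\le L$, write $z[a]=\sum_ia_i\kappa(\cdot-X_i)$. Then for $z\in\mathcal Z$,

$$\langle z,z[a]\rangle=\sum_ia_i\cdot z_i,\qquad\|z[a]\|^2\le\sum_i|a_i|^2+C\Theta,\qquad\sum_i|z[a]_i-a_i|\le C\Theta. \tag{6}$$

Let $\Lambda$ be the kernel matrix of $\mathcal L$ on the active points. For $\tau\ge1$, put

$$P_\tau=\Lambda(\Lambda+\tau)^{-1},\qquad\ell_i(\tau)=(P_\tau)_{ii},\qquad\varepsilon(\tau)=(\tau/\alpha^8)^{2\alpha}-1 .$$

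For scalar functions in $\mathcal L$, let $\psi_{\tau,x}$ represent evaluation at $x$ in the inner product $\langle v,w\rangle+\tau^{-1}\sum_iv_iw_i$. Its population version, an equivalent kernel in the sense of Silverman (1984), is a translate of

$$\psi_\tau(x)=\frac1{|B|}\sum_{\mathrm{vol}(\xi)\le t_1}\frac{e^{2\pi i\xi\cdot x}}{\nu/S(\xi)+m/\tau}.$$

**Lemma 10** *Simultaneously for all $\tau\ge1$,*

$$|\psi_\tau|\le2\varepsilon(\tau),\qquad\mathbf E\sum_i\ell_i(\tau)^2\le CN\varepsilon(\tau)^2/\tau^2 .$$

*For each fixed $\tau$ with $\varepsilon(\tau)\le1/8$, and an independent uniform $X$,*

$$\mathbf E\min\Big\{1,\sum_i\big(\psi_{\tau,X}(X_i)-\psi_\tau(X_i-X)\big)^2\Big\}\le C\tau\varepsilon(\tau)^2. \tag{7}$$

**Lemma 11** *Given the active points, let $s_i$ be independent scalars that are either all standard Gaussian, or all centered with $|s_i|\le1$. For $\tau\ge1$ and $\beta>0$,*

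$$\mathbf E\min_{|\zeta|_\infty\le\beta}(P_\tau s-\zeta)^\top(\Lambda+\tau)(P_\tau s-\zeta)\le\frac{CN\varepsilon(\tau)^2}{\tau\beta^2}.$$

In the next lemma, $w$ and $v$ may depend arbitrarily on the data. Their squared norms are assumed integrable.

**Lemma 12** *Let $F_y:V\to R$ be 1-Lipschitz, and $\bar F=\sum_yq_yF_y$. For $0<\beta\le1$, put $\varepsilon_\beta=\varepsilon(\beta^{-2})+\varepsilon(\beta^{-2})^2$. Every random $w\in\mathcal L$ satisfies*

$$\Big|\mathbf E\Big[\sum_iF_{Y_i}(w_i)-m\!\int\!\bar F(w)\Big]\Big|\le C\beta\,\mathbf E\Big[\sum_i|w_i|+m\!\int\!|w|\Big]+C\sqrt{\varepsilon_\beta N\,\mathbf E\|w\|^2}. \tag{8}$$

*Moreover, the following sampling inequality holds. For random $v\in\mathcal H_B$, each of $\mathbf E\sum_i|v_i|$ and $m\mathbf E\int|v|$ is at most three times the other plus $C\sqrt{N\mathbf E\|v\|^2}$.*

### 5.2 Reduction to the Envelope

Fix a good point $x$ with nondegenerate $q=q(x)$, and a small $\omega>0$. Take $B$ so small that for $x'\in B$,

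$$p(x')q_y(x')\ge(1-\omega)p(x)q_y,\qquad p(x')\le(1+\omega)p(x).$$

Declare a sample $(x',y)$ in $B$ active with probability $(1-\omega)p(x)q_y/(p(x')q_y(x'))$. The active samples then follow the periodic model with $m=(1-\omega)np(x)$. Set

$$t_1=np(x)/\alpha^4,\qquad\delta=\frac{\nu}{n\lambda_n}\sim\delta_n,\qquad u=\frac{f_n-f^*}{\delta},$$

and write $G(v)=N+\mathbf E\sum_i|v_i|+\mathbf E\|v\|^2$. The following lemma is proved in Appendix B.

**Lemma 13** *There is a random $v\in\mathcal H_B$, with $G(v)<\infty$, that equals $u$ on a nonrandom cube of volume $(1-o(1))|B|$ and has the following property. For all random $v^\circ\in\mathcal H_B$ and $b_i\in V$,*

$$\begin{aligned}
\mathbf E\Big[\tfrac12\|v\|^2+\sum_ih_{Y_i}(v_i)\Big]\le{}&\mathbf E\Big[\tfrac12\|v^\circ\|^2+\sum_ih_{Y_i}(b_i)+L\sum_i|v_i^\circ-b_i|\Big]\\
&+C\omega^{1/3}\Big(G(v)+G(v^\circ)+\mathbf E\sum_i|b_i|^2\Big).
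\end{aligned}$$

Write $v=w+z$ with $w\in\mathcal L$ and $z\in\mathcal Z$. Put

$$U=\mathbf E\sum_i|w_i|,\qquad R(w)=\tfrac12\|w\|^2+\sum_iM_{Y_i}(w_i).$$

**Lemma 14** *For every random $w^\circ\in\mathcal L$,*

$$\mathbf E\Big[R(w)+m\!\int\!|z|^2\Big]\le\mathbf ER(w^\circ)+C\alpha^2N+C\omega^{1/3}\Big(N+U+\mathbf E\|w^\circ\|^2+\mathbf E\sum_i|w_i^\circ|^2\Big).$$

**Proof** Taking $v^\circ=0$ and $b_i=0$ in Lemma 13 gives $G(v)\le C(N+\mathbf E\sum_i|v_i|)$. By (6) with unit vectors $a_i$, and Lemma 9,

$$\mathbf E\sum_i|z_i|\le C\sqrt{N\mathbf E\|z\|^2}. \tag{9}$$

Together these imply $G(v)\le C(N+U)$.

Let $a_i=\nabla M_{Y_i}(w_i)$. Then $h_{Y_i}(v_i)\ge a_i\cdot v_i$. Completing the square, and using (3) and (6), gives

$$\tfrac12\|v\|^2+\sum_ih_{Y_i}(v_i)\ge R(w)+\tfrac12\|z+z[a]\|^2-C\Theta .$$

By (5), $m\int|z|^2\le\frac12\|z+z[a]\|^2+2\alpha^4\|z[a]\|^2$.

On the right side of Lemma 13, take $a_i^\circ=\nabla M_{Y_i}(w_i^\circ)$, $v^\circ=w^\circ-z[a^\circ]$ and $b_i=w_i^\circ-a_i^\circ$. By (3) and (6), the expression in square brackets is at most $R(w^\circ)+C\Theta$. Lemma 9 finishes the proof. ■

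### 5.3 Proof of Theorem 3

Write $c=c(q)$. By (3), $M(g)\ge c|g|-L^2/2$ and $M(0)\le0$. So $M$ has a minimizer $g^*$, with value $M^*\le0$. As a constant function, it has $\|g^*\|=o(1)$.

Apply Lemma 14 with $w^\circ=g^*$, taking $\omega$ small in terms of $\alpha$ and $c$. Then apply Lemma 12, with $\beta=\alpha c$, to $M_y/L$ and to $M/L$. Both $\mathbf E\sum_iM(w_i)$ and $m\mathbf E\int M(w)$ differ from $\mathbf E\sum_iM_{Y_i}(w_i)$ by at most

$$C\alpha cU+C\sqrt{\varepsilon_\beta N\mathbf E\|w\|^2}.$$

Here the sampling inequality removes the integral from the right side of (8), and we use $\alpha\le\varepsilon_\beta$.

Let $\Delta$ be the larger of $\mathbf E\sum_i(M(w_i)-M^*)$ and $m\mathbf E\int(M(w)-M^*)$. We obtain

$$\tfrac14\mathbf E\|w\|^2+\Delta+m\mathbf E\!\int\!|z|^2\le C\alpha cU+C\varepsilon_\beta N .$$

On the other hand, $\Delta\ge cU-L^2N/2$. For small $\alpha$ it follows that

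$$cU\le C(1+\varepsilon_\beta)N,\qquad\mathbf E\|w\|^2+\Delta+m\mathbf E\!\int\!|z|^2\le C\varepsilon_\beta N. \tag{10}$$

Given $X\in B$, the density of $X$ is within a factor $1+O(\omega)$ of uniform. By (10) and the sampling inequality, $\mathbf E|v(X)|$ is bounded in $n$. Thus $g_n-v(X)\to0$ and $f_n(X)\to f^*$ in probability. Since $\nabla M$ is 1-Lipschitz,

$$|\nabla M(v)|^2\le4(M(w)-M^*)+2|z|^2 .$$

Therefore $\overline{\mathbf E}_x|\nabla M(g_n)|^2\le C\varepsilon_\beta$. If $\alpha\ln(1/(\alpha c))\le1$, then $\varepsilon_\beta\le C\alpha\ln(1/(\alpha c))$. Otherwise the claimed bound follows from $|\nabla M|\le L$. ■

### 5.4 Proof of Theorem 4

Constants may now depend on $Q$. Put $\epsilon=\alpha\ln(1/\alpha)$ and $\phi=w-g^*$. By (10),

$$\mathbf E\sum_i|\phi_i|\le CN,\qquad\mathbf E\|\phi\|^2\le C\epsilon N. \tag{11}$$

Let $H_y=\nabla^2M_y(g^*)$ and $s_i=\nabla M_{Y_i}(g^*)$. Given the active points, the $s_i$ are independent and centered, with covariance $\Sigma$. Write $|a|_H^2=a^\top Ha$, and let $\phi^\circ\in\mathcal L$ minimize

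$$T(\phi)=\tfrac12\|\phi\|^2+\sum_is_i\cdot\phi_i+\tfrac12\sum_i|\phi_i|_H^2 .$$

Since $T(\phi^\circ)\le0$, we have $\mathbf E[\|\phi^\circ\|^2+\sum_i|\phi_i^\circ|^2]\le CN$. Use an eigenbasis of $H$, with eigenvalues $1/\tau_l$, so that $1\le\tau_l\le C$. In coordinate $l$,

$$\phi^{\circ(l)}(x)=-\sum_i\psi_{\tau_l,x}(X_i)s_i^{(l)},\qquad(\phi_i^{\circ(l)})_i=-\tau_lP_{\tau_l}s^{(l)}. \tag{12}$$

We show that $\phi$ is close to $\phi^\circ$, and then find the law of $\phi^\circ$.

*Upper bound.* Regularity and the Lipschitz gradient imply, for every $a\in V$,

$$M_y(g^*+a)\le M_y(g^*)+\nabla M_y(g^*)\cdot a+\tfrac12a^\top H_ya+C|a|^4 .$$

Condition on the active points. Since $\sum_j(P_\tau)_{ij}^2\le\ell_i(\tau)\le\ell_i(1)$, equation (12) gives $\mathbf E|\phi_i^\circ|^4\le C\ell_i(1)^2$. Furthermore, $\phi_i^\circ$ is a centered vector independent of $Y_i$, plus a function of $Y_i$ bounded by $C\ell_i(1)$. Hence $|\mathbf E\,\phi_i^{\circ\top}(H_{Y_i}-H)\phi_i^\circ|\le C\ell_i(1)^2$. By Lemma 10 and $\|g^*\|=o(1)$,

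$$\mathbf ER(g^*+\phi^\circ)\le NM^*+\mathbf ET(\phi^\circ)+C\epsilon^2N. \tag{13}$$

*Lower bound.* Let $\rho=\epsilon^{1/3}$ and $\pi(a)=a\min(1,\rho/|a|_H)$. For small $\alpha$, the point $g^*+\pi(a)$ lies in the region where every $M_y$ is quadratic. The tangent there gives

$$M_y(g^*+a)\ge M_y(g^*)+\nabla M_y(g^*)\cdot a+F_y(a),$$

where $F_y(a)=\pi(a)^\top H_ya-\frac12\pi(a)^\top H_y\pi(a)$. Each $F_y$ is $C\rho$-Lipschitz, and their average is

$$\bar F(a)=\max_{|b|_H\le\rho}\big[b^\top Ha-\tfrac12|b|_H^2\big].$$

Lemma 12 with $\beta=\alpha$, together with (11), allows us to replace $F_{Y_i}$ by $\bar F$:

$$\mathbf ER(w)\ge NM^*+\mathbf E\Big[\tfrac12\|\phi\|^2+\sum_is_i\cdot\phi_i+\sum_i\bar F(\phi_i)\Big]-C\rho\epsilon N. \tag{14}$$

*Comparison.* Let $e=\phi-\phi^\circ$. The optimality equation for $\phi^\circ$ is $\langle\phi^\circ,e\rangle+\sum_i(s_i+H\phi_i^\circ)\cdot e_i=0$. For any vectors $|b_i|_H\le\rho$, the expression in square brackets in (14) therefore exceeds $T(\phi^\circ)$ by at least

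$$\tfrac12\|e\|^2+\sum_i\big[(b_i-\phi_i^\circ)^\top He_i-\tfrac12|b_i-\phi_i^\circ|_H^2\big]. \tag{15}$$

By (12) and Lemma 11, we can write $\phi_i^\circ=\zeta_i+r_i$ with $|\zeta_i|_H\le\rho/2$, in such a way that

$$J=\sum_i|r_i|_H^2+\sum_l\tau_l^{-2}r^{(l)\top}\Lambda r^{(l)}$$

satisfies $\mathbf EJ\le CN\epsilon^2/\rho^2$. Choose $b_i=\zeta_i+\rho^2e_i/|e_i|_H$, with $0/0=0$. By the Cauchy–Schwarz inequality in $\mathcal L$, (15) is at least

$$\tfrac14\|e\|^2+\sum_i(\rho^2|e_i|_H-\rho^4)-J .$$

Combine this with (13), (14) and Lemma 14, taking $\omega$ small. Since $\rho\epsilon=\rho^4=\epsilon^2/\rho^2=\epsilon^{4/3}$, we get

$$\mathbf E\Big[\|e\|^2+\epsilon^{2/3}\sum_i|e_i|+m\!\int\!|z|^2\Big]\le C\epsilon^{4/3}N .$$

The sampling inequality now gives $\mathbf E|v(X)-g^*-\phi^\circ(X)|\le C\epsilon^{2/3}$ for uniform $X$. Define $Z_n$ by $Z_n^{(l)}=-\sum_i\psi_{\tau_l}(X_i-X)s_i^{(l)}$. By (7) and (12),

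$$\mathbf E\min(1,|v(X)-g^*-Z_n|)\le C\epsilon^{2/3}=o(\sqrt\alpha). \tag{16}$$

*Limit law.* Given $X$, the vector $Z_n$ is a sum of $n$ independent centered terms, each bounded by $C\epsilon$. Its covariance has entries $\Sigma_{ll'}\,m\int\psi_{\tau_l}\psi_{\tau_{l'}}$.

Put $\vartheta=\alpha m/t_1\in[\alpha^5/2,\alpha^5]$. By Parseval's identity, (2) and the substitution $\mathrm{vol}(\xi)=\alpha mt$,

$$\lim_{n\to\infty}\frac m\alpha\int\psi_\tau\psi_{\tau'}=\int_0^{1/\vartheta}\frac{dt}{(1/\tau+t(\vartheta t)^\alpha)(1/\tau'+t(\vartheta t)^\alpha)} .$$

As $\alpha\to0$ we have $\vartheta^\alpha\to1$. By dominated convergence, the limiting covariance of $Z_n/\sqrt\alpha$ tends to $\Xi$, uniformly in $d$ and in $q\in Q$. With (16), this proves the first claim.

The summands of $Z_n/\sqrt\alpha$ are bounded by $C\epsilon/\sqrt\alpha\to0$. Lindeberg's theorem and (16) prove the second claim. Uniformity follows by passing to convergent subsequences in $Q$. ■

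## 6. Conclusion

When the population minimizer ties several classes, the classification error of a kernel machine is decided by a second-order term. We identified this term for piecewise linear losses and Matérn kernels. For the three classical multi-category SVMs, it favors the correct class up to a fluctuation of order $\sqrt\alpha$. With the Laplace kernel in large dimension, the machines are indeed inconsistent, even for uniformly distributed inputs, but the loss of accuracy is only of order $d^{-1/2}$. No dominant class is needed for this conclusion. Finite-sample versions, and a bound that is uniform over degenerate probability vectors, remain open.

## Appendix A. Estimates for the Periodic Model

Below, $\sigma_i$ are independent random signs.

**Proof of Lemma 9** We follow the decoupling argument for cut norms of Rudelson and Vershynin (2007). Put each index in a set $I$ independently with probability $1/2$, and let $z_b=\sum_{j\notin I}b_j\kappa(\cdot-X_j)$. Then

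$$\mathbf E\Theta\le4\,\mathbf E\sup_{|b_j|\le1}\sum_{i\in I}|z_b(X_i)| .$$

Condition on $I$ and the samples outside it. Symmetrization and contraction bound the right side by

$$4\,\mathbf E\sup_bm\!\int\!|z_b|+8\,\mathbf E\sum_{j\notin I}\Big|\sum_{i\in I}\sigma_i\kappa(X_i-X_j)\Big| .$$

By (5) and $\|\kappa\|=1$, this is at most $4\alpha^2\sqrt{N(N+\mathbf E\Theta)}+8\alpha^2N$. Solving for $\mathbf E\Theta$ proves the lemma. ■

**Proof of Lemma 10** Write $a=\psi_\tau(0)=\sup|\psi_\tau|$ and $t=\alpha^4m/\tau$. Suppose first that $t$ exceeds a sufficiently large $t_0$, independent of $n$. At most $2t|B|$ frequencies have $\mathrm{vol}(\xi)\le t$. Splitting the sum for $a$ there, and using (2), gives

$$a\le2\alpha^4+(1+\alpha^4)(t_1/t)^\alpha-1\le2\varepsilon(\tau).$$

If $t\le t_0$, then $a=O(1/\nu)=O(m^\alpha)$, while $\varepsilon(\tau)$ has order at least $m^{2\alpha}$. This proves the first bound.

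For a finite set $D$ of points, put

$$\hat a(x,D)=\max_{\psi\in\mathcal L}\Big[2\psi(x)-\|\psi\|^2-\tau^{-1}\sum_{x'\in D}\psi(x')^2\Big]. \tag{17}$$

By the Schur complement formula, the diagonal entry at $x$ of $P_\tau$ for the design $D\cup\{x\}$ is $\ell(x,D)=\hat a/(\hat a+\tau)$. It decreases as $D$ grows.

Let $D$ consist of $j$ independent uniform points. By translation invariance, $\mathbf E\ell(x,D)$ does not depend on $x$. By exchangeability it equals $\mathbf E\operatorname{tr}P_\tau/(j+1)$. This trace is a concave function of the sample second moment operator, whose mean has eigenvalues $(j+1)S(\xi)/(\nu|B|)$. Jensen's inequality gives

$$\tau\,\mathbf E\ell(x,D)\le a\max\Big(1,\frac N{j+1}\Big). \tag{18}$$

For an active sample $i$, split the other $n-1$ indices into two nearly equal groups, with active points $D$ and $D'$. Then $\ell_i(\tau)^2\le\ell(X_i,D)\ell(X_i,D')$, and the two factors are independent given $X_i$. For either group the binomial count $j$ satisfies $\mathbf E\,N/(j+1)\le2$. Thus (18) gives $\mathbf E\sum_i\ell_i(\tau)^2\le9Na^2/\tau^2$.

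Finally, let $D$ contain all active points, and write $\hat a=\hat a(X,D)$ and $\ell=\ell(X,D)$. The same arguments give $\tau\mathbf E\ell\le a+o(1)$ and $\mathbf E(\tau\ell)^2\le9a^2$. Since $\min(1,\hat a)\le\tau\ell+4(\tau\ell)^2$,

$$\mathbf E\min(1,\hat a)\le a+36a^2+o(1).$$

Let $a'$ be the value of the objective in (17) at $\psi_\tau(\cdot-X)$. Then $\mathbf Ea'=a$ and $a'\le2a\le1/2$. Consequently

$$\mathbf E\min(\tfrac12,\hat a-a')\le\mathbf E[\min(1,\hat a)-a']\le36a^2+o(1).$$

The maximizer in (17) is $\psi_{\tau,X}$, so the sum in (7) is at most $\tau(\hat a-a')$. ■

**Proof of Lemma 11** The minimum is a convex function of $s$. A centered variable in $[-1,1]$ is dominated in convex order by $\sqrt{\pi/2}$ times a standard Gaussian. It therefore suffices to treat Gaussian $s$.

Put $\tau_j=4^j\tau$, $\beta_j=\beta/(2(j+1)^2)$ and $r_0=s$. Let $\zeta_j$ be the vector $P_{\tau_j}r_j$ clipped coordinatewise to $[-\beta_j,\beta_j]$, and set $r_{j+1}=P_{\tau_j}r_j-\zeta_j$. Then $r_j\to0$, the sum $\zeta=\sum_j\zeta_j$ has $|\zeta|_\infty\le\beta$, and

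$$P_\tau s-\zeta=\sum_{j\ge1}(I-P_{\tau_j})r_j .$$

Each $r_j$ is an odd, 1-Lipschitz function of $s$. Hence $(P_{\tau_j}r_j)_i$ is centered and $\sqrt{\ell_i(\tau_j)}$-Lipschitz. By Gaussian concentration, its conditional fourth moment is at most $16\ell_i(\tau_j)^2$. Since $(|t|-\beta_j)_+\le t^2/(4\beta_j)$, Lemma 10 gives

$$\mathbf E|r_{j+1}|^2\le\frac{CN\varepsilon(\tau_j)^2}{\tau_j^2\beta_j^2}.$$

Also $(I-P_{\tau_j})(\Lambda+\tau)(I-P_{\tau_j})\preceq\tau_jI$, and $\varepsilon(\tau_j)\le(j+1)4^{2\alpha j}\varepsilon(\tau)$. By the triangle inequality, the square root of the expectation in the lemma is at most

$$\frac{C\sqrt N\,\varepsilon(\tau)}{\beta\sqrt\tau}\sum_{j\ge0}(j+1)^34^{(2\alpha-1/2)j}.$$

The series is uniformly bounded for $\alpha\le1/8$. ■

**Proof of Lemma 12** We may assume $F_y(0)=0$. Symmetrization with an offset, as in Liang et al. (2015), gives for $b,\mu>0$

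$$\begin{aligned}
&\mathbf E\sup_{w\in\mathcal L}\Big[\sum_iF_{Y_i}(w_i)-m\!\int\!\bar F(w)-b\sum_i|w_i|-bm\!\int\!|w|-2\mu\|w\|^2\Big]\\
&\qquad\le2\,\mathbf E\sup_{w\in\mathcal L}\Big[\sum_i\sigma_iF_{Y_i}(w_i)-b\sum_i|w_i|-\mu\|w\|^2\Big].
\end{aligned}$$

By Jensen's inequality, we may replace the signs by twice standard Gaussians. The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007). We may therefore replace the first sum on the right by $2\sum_i\gamma_i\cdot w_i$, with $\gamma_i$ standard Gaussian in $V$.

Take $\tau=\beta^{-2}$. For each coordinate $l$, Lemma 10 gives

$$\mathbf E\,|\Lambda^{1/2}(I-P_\tau)\gamma^{(l)}|^2\le\tau\,\mathbf E\operatorname{tr}P_\tau\le CN\varepsilon(\tau).$$

With Lemma 11, this yields $\gamma^{(l)}=\zeta+r$, where $|\zeta|_\infty\le\beta$ and $\mathbf E\,r^\top\Lambda r\le CN\varepsilon_\beta$. For $b=2\sqrt K\beta$, the penalty $b\sum_i|w_i|$ absorbs the contribution of $\zeta$. The remaining expected supremum is at most $CN\varepsilon_\beta/\mu$. Optimizing $\mu$, and repeating with $-F$, proves (8).

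The sampling inequality on $\mathcal L$ follows from (8) with $F_y=|\cdot|$ and $C\beta=1/2$. It extends to $\mathcal H_B$ by (5) and (9), which hold for every random $z\in\mathcal Z$. ■

## Appendix B. Proof of Lemma 13

We test the optimality equation against a cutoff, as in Caccioppoli's inequality for elliptic equations. The spaces $\mathcal H$ and $\mathcal H_B$ are Sobolev spaces of the same order, so they have the same elements supported in the interior of $B$. Implied constants in $O(\cdot)$ may depend on all fixed quantities.

*Cutoffs.* Let $j_*=\lfloor\ln^2n\rfloor$. For $j\le j_*$, let $B_j$ be $B$ scaled about its center by $1-(j_*-j)/\ln^3n$. For $j<j_*$, choose a smooth $0\le\chi_j\le1$ that equals one on $B_j$ and is supported in the cube halfway between $B_j$ and $B_{j+1}$. Its derivatives of any fixed order can be taken to be $n^{o(1)}$. Let $u^j$ be the periodic extension of $\chi_ju$.

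Comparing $f_n$ with zero in (1) gives $\|f_n\|_{\mathcal H}=O(\lambda_n^{-1/2})$. Hence

$$\sup|u|=O(\lambda_n^{-1/2}/\delta),\qquad\|u^j\|\le n^{O(1)}. \tag{19}$$

*Removing the exterior.* Let $\mathcal A$ be the Fourier multiplier $1/S$, and let $\psi$ be smooth and supported in $\operatorname{supp}\chi_j$. Then

$$n\lambda_n\langle f_n,\psi\rangle_{\mathcal H}-\langle u^{j+1},\psi\rangle=\nu\int_{R^d}(u-u^{j+1})\cdot\mathcal A\psi+\frac{n\lambda_n}{S(0)}f^*\cdot\int\psi .$$

High derivatives of $1/S$ are integrable. Away from the origin, the convolution kernel of $\mathcal A$ is therefore $O(|x|^{-k})$ for every large $k$. Since $u-u^{j+1}$ vanishes on $B_{j+1}$, (19) gives

$$|n\lambda_n\langle f_n,\psi\rangle_{\mathcal H}-\langle u^{j+1},\psi\rangle|\le n^{o(1)}\lambda_n^{1/2}\,m\!\int\!|\psi|. \tag{20}$$

By mollification, this holds for all $\psi\in\mathcal H$ supported in $\operatorname{supp}\chi_j$.

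*Moving the cutoff.* For a sufficiently large fixed $k$, the mean value theorem gives

$$\Big|\frac1{S(\xi)}-\frac1{S(\xi')}\Big|=O\Big(\frac{(1+|\xi-\xi'|)^k}{(1+|\xi|)\sqrt{S(\xi)S(\xi')}}\Big).$$

Expand in Fourier series, apply Young's inequality, and split the frequencies of $u^{j+1}$ at a radius $r\ge1$. For $\varphi\in\mathcal H_B$, we obtain

$$|\langle u^{j+1},\chi_j\varphi\rangle-\langle u^j,\varphi\rangle|\le n^{o(1)}\|\varphi\|\Big(r^{-1}\|u^{j+1}\|+r^k\sqrt\nu\!\int\!|u^{j+1}|\Big). \tag{21}$$

By (19), $\nu(\int|u^{j+1}|)^2=O(\lambda_n^{1/2}m\int|u^{j+1}|)$. We choose $r=\lambda_n^{-1/(4k+4)}$.

The optimality equation for (1) is

$$n\lambda_n\langle f_n,\psi\rangle_{\mathcal H}+\sum_{i=1}^na_i\cdot\psi(X_i)=0,$$

with $a_i\in\partial\Psi_{Y_i}(f_n(X_i))$. Take $\psi=\chi_j(u^j-v^\circ)$. By (20), (21) and $\lambda_n=O(n^{-\theta})$, there is $\theta'>0$ such that

$$\begin{aligned}
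&\langle u^j,u^j-v^\circ\rangle+\sum_{X_i\in B}\chi_j(X_i)\,a_i\cdot(u^j-v^\circ)(X_i)\\
&\quad\le n^{-\theta'}\Big(\|u^j\|^2+\|u^{j+1}\|^2+\|v^\circ\|^2+m\!\int_{B_{j+2}}\!|u|+m\!\int\!|v^\circ|\Big).
\end{aligned} \tag{22}$$

*Choosing the cube.* Define

$$G_j=N+\mathbf E\sum_{X_i\in B_j}|u(X_i)|+m\mathbf E\!\int_{B_j}\!|u| ,$$

where the sum includes inactive samples. With $v^\circ=0$, (22) gives

$$\mathbf E\|u^j\|^2\le CG_{j+2}+2n^{-\theta'}\mathbf E\|u^{j+1}\|^2 .$$

By (19), a fixed number of iterations yields $\mathbf E\|u^j\|^2\le CG_{j+k'}$, for a fixed $k'\ge2$.

The sequence $G_j$ is nondecreasing and lies between $N$ and $n^{O(1)}$. Since it has about $\ln^2n$ terms, some $j\le j_*-k'-3$ satisfies

$$G_{j+k'+1}\le(1+o(1))G_j. \tag{23}$$

Set $v=u^j$ for this $j$.

*Inactive samples.* The inactive points of $B$ have intensity at most $m'=2\omega np(x)$. On an enlarged probability space, they form a subset of the active points of a periodic model with intensity $m'$. That model has $\nu'\le C\omega^{-\alpha}\nu$. Applying the sampling inequality in both models, we find for any random $\varphi\in\mathcal H_B$ that

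$$\mathbf E\sum_{\text{inactive in }B}|\varphi(X_i)|\le C\omega m\mathbf E\!\int\!|\varphi|+C\sqrt{\omega^{1-\alpha}N\mathbf E\|\varphi\|^2}\le C\omega^{1/3}G(\varphi).$$

In particular, $G_j\le CG(v)$. The inactive terms in (22) cost at most $C\omega^{1/3}(G(v)+G(v^\circ))$ in expectation. The right side of (22) has expectation $o(1)(G(v)+G(v^\circ))$.

*Active samples.* By convexity, and because $\Psi_y(f^*+\cdot)-\Psi_y(f^*)$ equals $h_y$ near zero,

$$h_y(b)\le\frac{\Psi_y(f^*+\delta b)-\Psi_y(f^*)}{\delta}\le h_y(b)+O(\delta)|b|^2 .$$

For an active $X_i\in B_j$, the subgradient inequality thus bounds its term in (22) from below by

$$h_{Y_i}(v_i)-h_{Y_i}(b_i)-L|v_i^\circ-b_i|-O(\delta)|b_i|^2 .$$

For an active $X_i\notin B_j$, the same bound holds after subtracting $2L(|v_i|+|b_i|)$. The expected sum of these $|v_i|$ is $o(G_j)$ by (23). The expected sum of these $|b_i|$ is $o(1)(N\mathbf E\sum_i|b_i|^2)^{1/2}$, because $|B\setminus B_j|=o(1)$.

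Finally, $\langle v,v-v^\circ\rangle\ge\frac12\|v\|^2-\frac12\|v^\circ\|^2$. Taking expectations in (22), and recalling that $\delta\to0$, proves the lemma. ■

## Appendix C. Proof of Proposition 7

*OVA.* The coordinates separate. If $0<q_k<1/2$, then $f_k^*=-1$ and

$$\partial_kM(g)=-q_k+(1-q_k)\min(1,(g_k)_+).$$

This vanishes at $g_k^*=q_k/(1-q_k)\in(0,1)$, with slope $1-q_k$. The case $1/2<q_k<1$ is symmetric. Thus $q$ is regular unless some entry lies in $\{0,1/2,1\}$.

*Nondegeneracy for CS and WW.* Assume every $q_y$ is positive. For CS, let class $k$ have the largest score, with a lead of $t\ge0$. Then

$$W(q,f)\ge q_k(1-t)_++(1-q_k)(1+t),$$

with equality exactly when the other scores coincide. The unique minimizer is therefore $0$ if $\max_yq_y<1/2$, and $e_k-\mathbf 1/K$ if $q_k>1/2$.

For WW, the minimizers form a polytope whose vertices belong to a finite set independent of $q$. The map $f\mapsto(\Psi_y(f))_y$ is injective on $V$. To see this, let $e=f'-f$ be nonconstant and let $k$ maximize $f$. If $e_k>\min_ye_y$, then $\Psi_y(f')>\Psi_y(f)$ at a minimizer $y$ of $e$. Otherwise $\Psi_y(f')<\Psi_y(f)$ at a maximizer $y$ of $e$. Consequently, two given vertices can both be optimal only for $q$ in a null set.

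*Regularity almost everywhere.* Fix one of the finitely many possible values of $f^*$. For both losses,

$$\nabla M_y(g)=\sum_{k\ne y}t_{yk}(g)(e_k-e_y),\qquad t_{yk}\ge0 .$$

For each $g$, some class $k$ has $t_{yk}>0$ for all $y\ne k$. For CS with $f^*=0$, take a maximizer of $g$. In the other cases, take a maximizer of $f^*$.

The equation $\sum_yq_y\nabla M_y(g)=0$ says that $q$ is stationary for the Markov chain with rates $t_{yk}$. This chain has only one closed class. The equation therefore has a unique solution $q[g]$, which is locally Lipschitz in $g$.

The $(K-1)$-dimensional space $V$ is covered by finitely many hyperplanes and finitely many open polyhedra on which every $\nabla M_y$ is affine. The hyperplanes have null image under $q[\cdot]$. If $\sum_y\nabla^2M_y$ is singular on a polyhedron, then $q[\cdot]$ is constant there along some direction, so that image is also null. Every positive nondegenerate $q$ outside these images is regular.

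*The vector $q^\circ$.* For CS at the uniform vector, $f^*=g^*=0$. Here $\nabla M_y(0)=(\mathbf 1-Ke_y)/(K-1)$ is in the relative interior of $\partial\Psi_y(0)$, so the projection is affine nearby. The matrix $H$ is permutation invariant with trace $K-2$, and hence equals $\frac{K-2}{K-1}I$. Regularity of $q^\circ$ follows by openness.

For WW, let $f^*=e_1+e_2-2\cdot\mathbf 1/K$. Then

$$\sum_yq_y^\circ h_y(u)=\sum_{j\le2<k}\big[a(u_k-u_j)_+-b(u_k-u_j)\big],$$

which is positive for nonzero $u\in V$ because $0<b<a$. Thus $f^*$ is the unique minimizer.

Along the line $g\in Rf^*$, symmetry makes the rates $t_{jk}$ with $j\le2<k$ equal. Their common value varies continuously between 0 and 1, and $\nabla M=0$ where it equals $b/a$. At that point every $\nabla M_y$ lies in the relative interior of $\partial\Psi_y(f^*)$. The ranges of the Hessians contain the vectors $e_k-e_j$ for $j\le2<k$, and these span $V$. So $H$ is positive definite. ■
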